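# The price of a leak, in guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an observation can be worth to an analyst who tests candidates for a secret one at a time, pays one unit per test, and may stop at will. Secrets and observables range over finite sets, tests are error-free, and the channel is arbitrary. We show that the worst case over all priors is governed by the total variation distances between the rows of the channel.

Consider first a searcher who earns $\alpha\ge1$ on finding the secret among $N$ candidates. For $\alpha\ge(N+1)/2$, her capacity is the sum of the pairwise distances divided by $N$, and the uniform prior attains it. For smaller rewards with $2\alpha$ an integer, a concave quadratic program confines capacity to an interval of half a guess, and guaranteeing any shorter fixed length is NP-hard.

The searcher is also universal. When $2\alpha$ is an integer, a sequential analyst with any goal and at most $\alpha$ at stake gains no more than three times the searcher's capacity, plus one guess. With unlimited stakes, capacity over all goals and priors equals the expected number of guesses needed, on the worst secret, to simulate the channel exactly. This number is the value of a linear program of polynomial size, and lies within a factor two of the closed formula.

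*Keywords:* Quantitative information flow; Capacity; Guessing entropy; Value of information

## 1. Introduction

Quantitative information flow (QIF) asks how much an observable $Y$ helps someone who is after a secret $X$. A designer seldom knows how secrets are chosen, or what an attacker wants from them. The most useful answers are therefore *capacities*: bounds that hold for every prior and, if possible, for every goal. The model result is the Miracle theorem [1]. For nonnegative gain functions, the factor by which an observation multiplies the expected gain is largest for an attacker who has a single try at a uniform secret.

Boreale and Corradi [9] pointed out that an analyst pays for the candidates she investigates. They measured a leak by its *advantage*, the increase in her expected reward net of costs. Net gains can be negative, so the Miracle theorem does not apply. Their analyst buys all her candidates in one batch. They study capacity for deterministic channels, and leave sequential search aside.

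Here we consider the analyst who pays as she goes and stops when she succeeds or loses interest. There are reasons to expect no good formula for her capacity. Advantage is a difference of convex functions of the prior, and maximizing it is NP-hard already for a one-try attacker [2, 3]. Even for an analyst who never gives up, whose advantage is the reduction in guessing entropy, we know of a solution only for deterministic systems [29].

Nevertheless, one efficiently computable function of the channel controls capacity at every reward and for every goal. Let $d(x,x')$ be the total variation distance between the outputs on secrets $x$ and $x'$, and let

$$\Psi(n)=\max\Big\{\frac{\sum_{\{x,x'\}}z_xz_{x'}\,d(x,x')}{\sum_x z_x}\ :\ 0\le z_x\le 1,\ \ 0<\sum_x z_x\le n\Big\}.$$

Assume finite spaces, error-free guesses of unit cost, and $\alpha\ge1$ with $2\alpha$ an integer. We prove that the capacity of any channel against a searcher with reward $\alpha$ lies between $\Psi(2\alpha-1)-\frac12$ and $\Psi(2\alpha-1)$. We also prove that no sequential analyst with at most $\alpha$ at stake, whatever her goal and prior, has an advantage above $2\Psi(3\alpha-2)\le3\Psi(2\alpha-1)$. This is a counterpart of the Miracle theorem for attackers who pay for their guesses.

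We first fix the model (Section 2). We then determine the searcher's capacity, show that the half guess is optimal unless P = NP, prove universality, and characterize capacity exactly for unlimited stakes (Section 3). Next we treat structured channels, and characterize the nonlinear costs of exhaustive search for which the uniform prior is always the worst (Section 4). Three applications follow (Section 5), and a discussion of related work closes the paper (Section 6). The longer proofs are in the appendix.

## 2. Setup

Let $\mathcal X$ and $\mathcal Y$ be finite sets of secrets and observables, with $N=|\mathcal X|\ge2$. A channel is a stochastic matrix $W(y|x)$, and $W_y$ denotes its column $x\mapsto W(y|x)$. The channel and the prior $p$ are known to the analyst. We put

$$d(x,x')=\tfrac12\sum_y|W(y|x)-W(y|x')|.$$

For $w\in\mathbb R_{\ge0}^{\mathcal X}$ we write $w(T)=\sum_{x\in T}w_x$ and $|w|=w(\mathcal X)$. Vectors are multiplied entrywise, and $1_T$ is the indicator of $T$. Sums over $\{x,x'\}$ run over unordered pairs of distinct secrets.

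After seeing $Y$, the analyst may ask questions of the form "is $X=x$?", at cost 1 each. She then takes a decision $a$ from a finite set. She receives an arbitrary real gain $g(X,a)$, and an additional reward $r(X)\ge0$ if one of her guesses was a hit. After a hit she knows $X$ and takes the best decision. Ending without a hit therefore costs her the regret

$$\ell(x,a)=r(x)+\max_{a'}g(x,a')-g(x,a)\ \ge 0 .$$

Advantage depends on $g$ and $r$ only through $\ell$, and every nonnegative $\ell$ arises in this way. We call $\ell$ a *goal* and $\max_{x,a}\ell(x,a)$ its *stake*. Goals cover secrets of unequal value, partial recovery, and tests of hypotheses. The *searcher* with reward $\alpha$ has $g=0$ and $r=\alpha$, that is, a single decision and $\ell\equiv\alpha$. Throughout, $\alpha\ge1$.

A deterministic strategy consists of a list $L$ of distinct secrets, tried in order until a hit, and a decision $a$ to take if they all fail. Its loss on secret $x$ is

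$$\mathrm{loss}(x;L,a)=\begin{cases}\text{the position of }x\text{ in }L&\text{if }x\in L,\\ |L|+\ell(x,a)&\text{otherwise.}\end{cases}$$

The *risk* of a weight vector $w$ and the *advantage* under a prior $p$ are

$$R_\ell(w)=\min_{L,a}\sum_x w_x\,\mathrm{loss}(x;L,a),\qquad A_\ell(p)=R_\ell(p)-\sum_yR_\ell(pW_y). \tag{1}$$

As in [9], $A_\ell(p)$ is the optimal expected net gain with the observation minus that without it. The function $R_\ell$ is nonnegative, concave and positively homogeneous, hence superadditive. For the searcher we write $R_\alpha$ and $A_\alpha$. The capacities of interest are

$$C_\alpha=\sup_pA_\alpha(p),\qquad C^*_\alpha=\sup_p\ \sup_{\ell\text{ of stake}\le\alpha}A_\ell(p),\qquad C^*_\infty=\sup_\alpha C^*_\alpha .$$

If $w_{(1)}\ge w_{(2)}\ge\cdots$ are the entries of $w$, its *guesswork* is

$$M(w)=\sum_i i\,w_{(i)}=|w|+\sum_{\{x,x'\}}\min(w_x,w_{x'}). \tag{2}$$

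This is the least loss of a list containing the support of $w$. For a prior, it is Massey's guessing entropy [25].

Finally, for $z\in\mathbb R^{\mathcal X}_{\ge0}$ and $n>0$, with $\psi(0)=0$, let

$$\psi(z)=\frac1{|z|}\sum_{\{x,x'\}}z_xz_{x'}d(x,x'),\qquad \Psi(n)=\max_{z\in[0,1]^{\mathcal X},\ |z|\le n}\psi(z),\qquad D=\frac1N\sum_{\{x,x'\}}d(x,x').$$

We shall slice the channel into level sets. For $t>0$ let $T(y,t)=\{x:W(y|x)\ge t\}$. For nonempty $T\subseteq\mathcal X$, let $\mu(T)$ be the sum over $y$ of the lengths of the intervals $\{t>0:T(y,t)=T\}$.

**Lemma 1** *(Layers).* For all secrets $x,x'$, priors $p$ and goals $\ell$,

$$\sum_{T\ni x}\mu(T)=1,\qquad \sum_{T\ni x,\ T\not\ni x'}\mu(T)=d(x,x'), \tag{3}$$

$$A_\ell(p)\le R_\ell(p)-\sum_T\mu(T)R_\ell(p1_T). \tag{4}$$

**Proof.** The values of $t$ with $x\in T(y,t)$ form an interval of length $W(y|x)$. Those for which also $x'\notin T(y,t)$ form an interval of length $(W(y|x)-W(y|x'))_+$. Summing over $y$ gives (3). Moreover, $pW_y=\int_0^\infty p1_{T(y,t)}\,dt$ is a finite nonnegative combination, so (4) follows from superadditivity and homogeneity. □

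**Lemma 2.** The function $\psi$ is concave, nondecreasing and positively homogeneous. The ratio $\Psi(n)/n$ is nonincreasing and at most $1/2$. One has $\Psi(n)\le D$, with equality for $n\ge N$. For rational data, $\Psi(n)$ is computable in polynomial time.

**Proof.** By (3),

$$\psi(z)=\frac12\sum_T\mu(T)\,\frac{z(T)\,z(T^c)}{z(T)+z(T^c)}. \tag{5}$$

The function $ab/(a+b)$ is concave, nondecreasing and homogeneous on the nonnegative quadrant, so $\psi$ has the same properties. Scaling $z$ down shows that $\Psi(n)/n$ is nonincreasing, and $d\le1$ gives $\psi(z)\le|z|/2$. Monotonicity gives the claims about $D=\psi(1_{\mathcal X})$.

For $n<N$, monotonicity also lets us impose $|z|=n$. On that hyperplane $\psi$ is a concave quadratic function, which can be maximized over a polytope in polynomial time [20]. □

## 3. General results on sequential analysts

### 3.1. Priors under which the searcher never gives up

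Call a prior $\pi$ *exhaustible* if $R_\alpha(\pi)=M(\pi)$, that is, if searching to the end is optimal. Comparison with the empty list shows that $M(\pi)\le\alpha$ in this case. Our upper bounds rest on splitting an arbitrary prior into exhaustible ones, in a way that is worthless to every analyst who has a single decision and at most $\alpha$ at stake.

**Lemma 3** *(Splitting).* Every prior $p$ is a convex combination $\sum_j\lambda_j\pi^j$ of exhaustible priors such that

$$R_\ell(p)=\sum_j\lambda_jR_\ell(\pi^j)$$

simultaneously for all goals $\ell$ with a single decision and stake at most $\alpha$.

**Proof.** Write such a goal as $\ell(x)$. Under a prior $\pi$, an entry of a list is tried unless an earlier entry is the secret. Hence the best list with set of entries $S$ is in order of decreasing probability. Its expected loss is $\sum_x\ell(x)\pi_x-\Gamma^\ell_\pi(S)$, where

$$\Gamma^\ell_\pi(S)=\sum_{x\in S}(\ell(x)\pi_x-1)+\sum_{\{x,x'\}\subseteq S}\max(\pi_x,\pi_{x'}). \tag{6}$$

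The pair terms are nonnegative, so $\Gamma^\ell_\pi$ is supermodular in $S$.

Let $H$ maximize $\Gamma^\alpha_p$. Let $K$ be the set of priors $\pi$ that agree with $p$ on $H$ and for which $H$ maximizes $\Gamma^\alpha_\pi$. The first condition fixes $\Gamma^\alpha_\pi(H)$, and each $\Gamma^\alpha_\pi(S)$ is convex and piecewise linear in $\pi$. So $K$ is a polytope containing $p$. It suffices to show that $R_\ell$ is affine on $K$ and that the vertices of $K$ are exhaustible.

For $\pi\in K$ and any $S$, supermodularity gives

$$\Gamma^\alpha_\pi(S\cap H)\ge\Gamma^\alpha_\pi(S)+\Gamma^\alpha_\pi(H)-\Gamma^\alpha_\pi(S\cup H)\ge\Gamma^\alpha_\pi(S).$$

Since $\Gamma^\ell_\pi(S)=\Gamma^\alpha_\pi(S)-\sum_{x\in S}(\alpha-\ell(x))\pi_x$ and $\ell\le\alpha$, also $\Gamma^\ell_\pi(S\cap H)\ge\Gamma^\ell_\pi(S)$. Thus $\Gamma^\ell_\pi$ is maximized on a subset of $H$, where its values do not depend on $\pi\in K$. Hence $R_\ell$ is affine on $K$.

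Now let $\pi$ be a vertex of $K$. The maximizers of a supermodular function are closed under union, so $\Gamma^\alpha_\pi$ has a largest maximizer $S^*\supseteq H$.

Suppose that two secrets outside $S^*$ have positive probability, and move a small mass between them, in either direction. The subsets of $S^*$ keep their values, and all other sets remain strictly suboptimal. Both perturbations lie in $K$, which is impossible at a vertex.

Suppose that exactly one secret $x\notin S^*$ has positive probability. Then

$$\Gamma^\alpha_\pi(S^*\cup\{x\})-\Gamma^\alpha_\pi(S^*)\ge\alpha\pi_x-1+\pi(S^*)=(\alpha-1)\pi_x\ge0,$$

contrary to the maximality of $S^*$. So $S^*$ contains the support of $\pi$, and $\pi$ is exhaustible. □

An analyst who would search to the end still does so after learning that the secret lies in a given set.

**Lemma 4** *(Heredity).* If $\pi$ is exhaustible, then $R_\alpha(\pi1_T)=M(\pi1_T)$ for every $T\subseteq\mathcal X$.

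**Proof.** Number the secrets so that $\pi_1\ge\dots\ge\pi_N$. Take a list within $T$, and let $B=\{i_1<\dots<i_k\}$ be the rest of $T$. Appending $B$ in order changes the loss under $\pi1_T$ by

$$\Delta(B)=\sum_{r=1}^k(r-\alpha)\pi_{i_r}.$$

It suffices to prove $\Delta(B)\le0$ for every $B$, since an optimal list can then be completed at no loss.

If $B$ is a final segment $\{j,\dots,N\}$, the inequality holds because, under $\pi$, the list $1,\dots,N$ is at least as good as $1,\dots,j-1$.

In general, put $s=\lfloor\alpha\rfloor$. The case $k\le s$ is immediate. Otherwise, let $B'$ be the final segment whose $r$th element is $j_r=i_s+r-s$. For $r\le s$ we have $j_r\ge i_r$ and $r-\alpha\le0$. For $s<r\le k$ we have $j_r\le i_r$ and $r-\alpha>0$. In both cases $(r-\alpha)\pi_{i_r}\le(r-\alpha)\pi_{j_r}$. Any further terms of $\Delta(B')$ are nonnegative, so $\Delta(B)\le\Delta(B')\le0$. □

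### 3.2. The capacity of the searcher

**Proposition 1.**

1. For every prior $p$ there is a random nonempty set $S\subseteq\mathcal X$ with $E|S|\le2\alpha-1$ and $A_\alpha(p)\le E\,\psi(1_S)$.
2. If $p$ is uniform on a set $S$ with $|S|\le2\alpha-1$, then $A_\alpha(p)\ge\psi(1_S)$.

**Proof.** By Lemma 3 and the concavity of $p\mapsto R_\alpha(pW_y)$, we have $A_\alpha(p)\le\sum_j\lambda_jA_\alpha(\pi^j)$. So it is enough to prove part 1 for an exhaustible $\pi$, with $\pi_1\ge\dots\ge\pi_N$. Using (4) and Lemma 4, and then (2) and (3),

$$A_\alpha(\pi)\le M(\pi)-\sum_T\mu(T)M(\pi1_T)=\sum_{i<j}\pi_j\,d(i,j).$$

Let $S=\{1,\dots,k\}$ with probability $k(\pi_k-\pi_{k+1})$, where $\pi_{N+1}=0$. These probabilities sum to 1, and the right-hand side above equals $E\,\psi(1_S)$. Moreover,

$$E|S|=\sum_k(2k-1)\pi_k=2M(\pi)-1\le2\alpha-1.$$

For part 2, let $k=|S|$. By (6), a list of $j$ elements of $S$ has net gain $j(\alpha/k-1)+j(j-1)/(2k)$. This is convex in $j$, vanishes at $j=0$, and equals $\alpha-(k+1)/2\ge0$ at $j=k$. Hence $R_\alpha(p)=(k+1)/2$. On the other hand, by (2),

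$$\sum_yR_\alpha(pW_y)\le\sum_yM(pW_y)=1+\frac1k\sum_{\{x,x'\}\subseteq S}(1-d(x,x'))=\frac{k+1}2-\psi(1_S).\qquad\square$$

The next lemma, proved in Appendix A, shows that the two parts nearly match.

**Lemma 5** *(Rounding).* For every integer $1\le k\le N$ there is a set $S$ of $k$ secrets with $\psi(1_S)\ge(1-1/k)\Psi(k)$.

**Theorem 1** *(Capacity of the searcher).* Let $W$ be any channel, $\alpha\ge1$ and $n=2\alpha-1$.

1. If $n\ge N$, then $C_\alpha=D$, and the uniform prior achieves capacity.
2. If $n<N$, then
$$\frac{\lfloor n\rfloor-1}{n}\,\Psi(n)\ \le\ C_\alpha\ \le\ \Psi(n)\ \le\ D .$$
In particular, $\Psi(n)-C_\alpha$ is less than $1$, and is at most $1/2$ when $2\alpha$ is an integer.

**Proof.** Take $S$ as in Proposition 1(1). The vector $E1_S$ lies in $[0,1]^{\mathcal X}$ and has sum at most $n$. By concavity, $A_\alpha(p)\le\psi(E1_S)\le\Psi(n)\le D$.

If $n\ge N$, Proposition 1(2) with $S=\mathcal X$ gives equality. Otherwise let $k=\lfloor n\rfloor$. Proposition 1(2) and Lemmas 5 and 2 give

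$$C_\alpha\ge(k-1)\,\Psi(k)/k\ge(k-1)\,\Psi(n)/n.$$

The last assertion follows from $\Psi(n)\le n/2$. □

When $\alpha\ge(N+1)/2$, every $w$ satisfies $M(w)\le\alpha|w|$. Completing a list then never hurts, and $R_\alpha=M$. Part 1 therefore gives the additive capacity for guessing entropy.

**Corollary 1** *(Guessing entropy).* For every channel, the reduction in guessing entropy $M(p)-\sum_yM(pW_y)$ is maximized by the uniform prior, and its maximum is $D$.

The remaining half guess is an exact computational threshold. The proof is in Appendix A.

**Theorem 2** *(Half a guess is optimal).* Fix $\varepsilon>0$. Given a rational channel matrix and a reward with $2\alpha$ an integer, it is NP-hard to distinguish $C_\alpha=\alpha-1$ from $C_\alpha\le\alpha-\frac32+\varepsilon$.

For such rewards, then, an interval of length $1/2$ containing $C_\alpha$ can be found in polynomial time. No shorter fixed length can be guaranteed unless P = NP.

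### 3.3. The searcher is universal

For a general goal, the main difficulty is that losses are not bounded by the stake. An optimal list may be much longer than $\alpha$, and a secret near its end suffers a large loss. The next lemma shows that the risk still has total sensitivity of order $\alpha$, and sensitivity at most one to each secret.

**Lemma 6** *(Sensitivity).* For every prior $p$ there is $z\in[0,1]^{\mathcal X}$, with $1\le|z|\le3\alpha-2$, such that for every goal $\ell$ of stake at most $\alpha$ and every $T\subseteq\mathcal X$,

$$R_\ell(p)\le R_\ell(p1_T)+z(T^c). \tag{7}$$

**Proof.** Consider first an exhaustible prior $\pi_1\ge\dots\ge\pi_N$ and a goal with a single decision. Put

$$z_i=\min\Big\{1,\ (i-1+\alpha)\pi_i+\sum_{j>i}\pi_j\Big\}.$$

Then $z_1=1$ and $|z|\le\alpha+2(M(\pi)-1)\le3\alpha-2$. We claim that for every set $B$ and every $i\notin B$,

$$R_\ell(\pi1_{B\cup\{i\}})\le R_\ell(\pi1_B)+z_i. \tag{8}$$

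Let $L$ be an optimal list for $\pi1_B$, chosen within $B$ and in increasing order of index. Putting $i$ in front of $L$ adds $\pi(B)+\pi_i\le1$ to the loss. For the other bound in $z_i$ there are two cases.

- No entry of $L$ exceeds $i$. Then $|L|\le i-1$, and keeping $L$ unchanged adds $\pi_i(|L|+\ell(i))\le(i-1+\alpha)\pi_i$.
- The last entry $m$ of $L$ exceeds $i$. Deleting it would change the loss under $\pi1_B$ by $(\ell(m)-1)\pi_m-\pi(B\setminus L)$. This is nonnegative by optimality, so $\pi(B\setminus L)\le(\alpha-1)\pi_i$. Insert $i$ at its place in the order. Its position is at most $i$, and it adds one guess for the later entries and for the secrets in $B\setminus L$. The added loss is at most $i\pi_i+\sum_{j>i}\pi_j+(\alpha-1)\pi_i$.

This proves (8). Adding the elements of $T^c$ one by one gives (7) for $\pi$.

For an arbitrary prior, take the splitting of Lemma 3 and let $z=\sum_j\lambda_jz^j$, where $z^j$ is the vector just constructed for $\pi^j$. This $z$ does not depend on the goal. For a goal with a single decision, concavity gives

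$$R_\ell(p)=\sum_j\lambda_jR_\ell(\pi^j)\le\sum_j\lambda_jR_\ell(\pi^j1_T)+z(T^c)\le R_\ell(p1_T)+z(T^c).$$

For a general goal, let $a$ be an optimal decision for $p1_T$. Apply the last inequality to $\ell(\cdot,a)$, and use $R_\ell(p)\le R_{\ell(\cdot,a)}(p)$. □

**Theorem 3** *(Universality).* For every channel and every $\alpha\ge1$,

$$C_\alpha\le C^*_\alpha\le2\Psi(3\alpha-2).$$

Consequently $D\le C^*_\infty\le2D$. If $2\alpha$ is an integer, then $C^*_\alpha\le3C_\alpha+1$. If moreover $\alpha>1$, then $C^*_\alpha\le\big(3+\frac1{\alpha-1}\big)C_\alpha$.

**Proof.** Fix $p$ and a goal $\ell$ of stake at most $\alpha$, and take $z$ from Lemma 6. Risks are nonnegative and $z(T)\le|z|$, so

$$R_\ell(p1_T)\ \ge\ \frac{z(T)}{|z|}R_\ell(p1_T)\ \ge\ \frac{z(T)}{|z|}R_\ell(p)-\frac{z(T)z(T^c)}{|z|}.$$

Multiply by $\mu(T)$ and sum over $T$. By (3), $\sum_T\mu(T)z(T)=|z|$, and by (5) the subtracted terms add up to $2\psi(z)$. Hence (4) gives $A_\ell(p)\le2\psi(z)\le2\Psi(3\alpha-2)$.

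The bounds on $C^*_\infty$ follow from $\Psi\le D$ and Theorem 1(1).

Let $n=2\alpha-1$ be an integer. If $n\ge N$, then $C^*_\alpha\le2D=2C_\alpha$. Otherwise Lemma 2 gives $2\Psi(3\alpha-2)\le(3n-1)\Psi(n)/n$. Both remaining bounds follow from $(n-1)\Psi(n)/n\le C_\alpha$ and $\Psi(n)/n\le1/2$. □

### 3.4. Unlimited stakes

When stakes are unlimited, capacity can be determined exactly. We allow the analyst to have access already to a second channel $V$ on the same secrets, with observables $v\in\mathcal V$. We write $A_\ell(p;W)$ and $A_\ell(p;V)$ for the two advantages.

A *simulator* sees $v$, draws a list $L$ and a default output $y\in\mathcal Y$ from a joint distribution depending on $v$, and tries the list. On secret $x$, let $c(x)$ be its expected number of guesses. Let $\nu(y|x)$ be the probability that the list fails and the default is $y$.

The simulator is *exact* if $\nu(y|x)\le W(y|x)$ for all $x$ and $y$. After a hit it knows $x$ and can supply the missing probability. So this is precisely the condition under which its output can be given the law $W(\cdot|x)$ on every secret. Exact simulators exist, since one may list all secrets. Define

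$$Q(W|V)=\min_{\text{exact simulators}}\ \max_x c(x),$$

and write $Q(W)$ when $V$ has a single output.

**Theorem 4** *(The price of a channel).* For all channels $V$ and $W$,

$$\sup_{p,\ell}\big[A_\ell(p;W)-A_\ell(p;V)\big]=Q(W|V).$$

This number is the value of a linear program with $O(N^2|\mathcal V||\mathcal Y|)$ variables and constraints. In particular, $C^*_\infty=Q(W)$ and $D\le Q(W)\le2D$.

**Proof.** Fix $p$ and $\ell$, and let $(L_y,a_y)$ be optimal for $pW_y$. An analyst who sees $V$ can run an optimal exact simulator and, if its list fails with default $y$, continue with $(L_y,a_y)$. On secret $x$ her expected loss is at most

$$c(x)+\sum_y\nu(y|x)\,\mathrm{loss}(x;L_y,a_y)\le Q(W|V)+\sum_yW(y|x)\,\mathrm{loss}(x;L_y,a_y).$$

Averaging over $p$ shows that the supremum is at most $Q(W|V)$.

Conversely, simulators form a polytope on which $c$ and $\nu$ are linear. By linear programming duality, there are a prior $p$ and multipliers $u(x,y)\ge0$ such that every simulator, exact or not, satisfies

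$$\sum_xp_xc(x)+\sum_{x,y}u(x,y)\nu(y|x)\ \ge\ Q(W|V)+\sum_{x,y}u(x,y)W(y|x).$$

Replace $p$ by $p'_x=(1-\varepsilon)p_x+\varepsilon/N$. Since $0\le c\le N$, the left side drops by at most $\varepsilon N$.

Take $\mathcal Y$ as the set of decisions and put $\ell(x,y)=u(x,y)/p'_x$. The left side is now the expected loss of an arbitrary randomized strategy based on $V$. The last sum on the right is the expected loss of the analyst who sees $W$, makes no guess, and decides the observed $y$. Therefore $A_\ell(p';W)-A_\ell(p';V)\ge Q(W|V)-\varepsilon N$. Letting $\varepsilon\to0$ proves the identity.

The linear program of polynomial size is given in Proposition A1. □

**Remark 1** *(Sharpness).* Let $W$ output a uniformly random secret other than $X$. Then $d=1/(N-1)$ on distinct secrets, and $D=1/2$. Take the uniform prior and the goal of naming a non-secret, $\ell(x,a)=N\cdot1_{a=x}$. The risk is $1$ without the observation and $0$ with it. Thus $C^*_\infty=C^*_N=2D=2C_N$.

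For the identity channel, $D=(N-1)/2$, and trying all secrets in random order gives $Q(W)\le(N+1)/2$. So neither constant in $D\le C^*_\infty\le2D$ can be improved. At large finite stakes, our results place the worst ratio $C^*_\alpha/C_\alpha$ between $2$ and $3+o(1)$. We have not determined its exact value.

**Remark 2** *(Comparing channels).* $Q(W|V)=0$ means that $W$ is a garbling of $V$. Theorem 4 is thus a quantitative form of Blackwell's theorem [7], with the discrepancy measured in guesses.

## 4. Special cases

### 4.1. Deterministic and balanced channels

Let $W$ be deterministic, with classes of sizes $N_1,\dots,N_K$. Then $d$ is $1$ across classes and $0$ within them. For $n\le N$,

$$\Psi(n)=\frac n2-\frac1{2n}\sum_{i}\min(N_i,t)^2,\qquad\text{where }\sum_i\min(N_i,t)=n.$$

Indeed, if $z$ has sum $n$ and gives weight $n_i$ to class $i$, then $\psi(z)=(n^2-\sum_in_i^2)/(2n)$. The sum of squares is smallest when the $n_i$ are as equal as the bounds $n_i\le N_i$ permit. If $n=2\alpha-1$ and $t$ is an integer, Proposition 1(2) gives $C_\alpha=\Psi(n)$ exactly.

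Call a channel *balanced* if $\sum_{x'}d(x,x')$ does not depend on $x$. This holds whenever a group of symmetries of the channel acts transitively on the secrets. The constant vector is then a stationary point of the concave function $\psi$ on the hyperplane $|z|=n$. Hence $\Psi(n)=D\min(1,n/N)$.

### 4.2. Nonlinear costs

Suppose that the analyst must go on until she finds the secret, and pays $c(k)$ if this happens at the $k$th guess, with $c$ nondecreasing. Put

$$M_c(w)=\sum_kc(k)\,w_{(k)},\qquad A^c(p)=M_c(p)-\sum_yM_c(pW_y).$$

The following result, proved in Appendix A, says exactly how far Corollary 1 extends.

**Proposition 2.** The uniform prior maximizes $A^c$ for every $N$ and every channel if and only if $(c(k)-c(1))/k$ is nondecreasing in $k$. For the guessing moments $c(k)=k^\rho$ with $\rho>0$, this holds if and only if $\rho\ge1$.

## 5. Applications

### 5.1. The Crowds protocol

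In the model of Crowds used in [9], the channel is an $N\times N$ matrix with $\beta$ on the diagonal and $\gamma<\beta$ elsewhere. Any two rows are at distance $\beta-\gamma$, so $\psi(1_S)=(\beta-\gamma)(|S|-1)/2$. When $2\alpha$ is an integer, the two parts of Proposition 1 meet:

$$C_\alpha=(\beta-\gamma)\min\Big\{\alpha-1,\ \frac{N-1}2\Big\}.$$

This is the largest value that detecting a user can have for a searcher, whatever she knows beforehand about the likely senders.

### 5.2. Cryptosystems with a side channel

Suppose that the traces produced by any two keys are within total variation distance $\eta$. Then $\psi(1_S)\le\eta(|S|-1)/2$ and $\Psi(n)\le\eta n/2$. By Proposition 1 and Theorem 3,

$$C_\alpha\le\eta(\alpha-1),\qquad C^*_\alpha\le\eta(3\alpha-2).$$

Neither bound involves the size of the key space or the distribution of the keys. Both therefore apply to keys derived from passwords.

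### 5.3. A password checker

Let the channel reveal only whether $X=x_0$. Then $D=1-1/N$ and $Q(W)\le1$. As one would expect, the observation is worth at most one guess to any sequential analyst.

This example also shows that sequentiality is essential to our theorems. In the batch model of [9], take an even $\alpha<N$. Put mass $1/2$ on $x_0$ and mass $1/\alpha$ on each of $\alpha/2$ other secrets. The expected gain is $\alpha/2-1$ before the observation and $3\alpha/4-1/2$ after it. The advantage is $\alpha/4+1/2$, because the observation supplies a round of adaptivity that the batch analyst cannot buy.

## 6. Conclusion and related work

For analysts who pay for error-free guesses one at a time, the pairwise distances between rows determine the worst-case value of a finite channel. They do so exactly for a searcher with a large reward, and to within one guess for a searcher with any reward. For arbitrary goals they do so up to a constant factor, under the conditions of Theorem 3. Unequal test costs and unreliable tests are not treated here.

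The reward and cost framework, and the question of its capacity, come from Boreale and Corradi [9]. Sequential search with optional stopping is classical [28], and appears in security as the costly-guesses attacker of [19] and the rational password cracker of [8]. These works concern optimal search, or the defender's choice of policy, and do not maximize the value of a channel over priors.

Braun, Chatzikokolakis and Palamidessi [10] showed that multiplicative one-try leakage is maximized by the uniform prior, and additive one-try leakage by a prior uniform on some subset. Our use of vertices in Lemma 3 and Proposition 2 descends from their corner-point argument. Additive bounds valid for all gain functions are developed in [2, 3]. They scale with the range of the gain function, which for a sequential analyst includes the cost of a list of length $N$.

For deterministic programs, Yasuoka and Terauchi [29] reduce the maximum of guessing-entropy leakage to the uniform prior. Corollary 1 extends this to all channels. The same leakage is studied under a fixed prior in [26], and multiplicative versions in [21]. Pairwise expressions for guesswork such as (2) are known, and underlie the cut formulation in [4]. Yueksel [30] determines how much side information is needed to succeed within a given number of verifications under a given prior, a question complementary to ours.

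Maximizing $\psi$ over sets of a given size is a max-sum dispersion problem. Cevallos, Eisenbrand and Zenklusen [12] used its concave relaxation for distances of negative type, rounded it within $1-O(\log k/k)$ under matroid constraints, and noted that $1-1/k$ cannot be beaten. The variance inequality behind Lemma 5 is of a kind known in survey sampling [16], where determinantal designs have also been used [23]. Our contribution at this step is the reduction of optimal stopping under all priors to dispersion. The reduction in Theorem 2 uses partition systems in the manner of Feige [15] and of later work on concave coverage [6, 14].

The duality in Theorem 4 follows the pattern of Le Cam's randomization criterion [22]. The additional content is the compact linear program and the comparison with $D$. That indistinguishability of secrets is related to simulation with an equality oracle goes back, in a computational setting, to Canetti [11]. A different worst-case security measure governed by distances between rows, namely by the largest one, is Bayes security [13].

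## Appendix A. Proofs

**Lemma A1** *(Lemma 5).* For every integer $1\le k\le N$ there is a set $S$ of $k$ secrets with $\psi(1_S)\ge(1-1/k)\Psi(k)$.

**Proof.** Let $z$ attain $\Psi(k)$, with $|z|=k$. We use two standard facts.

- Every $z\in[0,1]^N$ with integer sum $k$ is the diagonal of a real orthogonal projection $P$ of rank $k$. This is a case of the Schur–Horn theorem [18].
- For such a $P$, there is a random set $S$ of exactly $k$ elements with $\Pr(B\subseteq S)=\det(P_{xx'})_{x,x'\in B}$ for every $B$ [24].

Thus $\Pr(x\in S)=z_x$, and $\Pr(x,x'\in S)=z_xz_{x'}-P_{xx'}^2$ for $x\ne x'$. For a real vector $f$, with $F=\mathrm{diag}(f)$, it follows that

$$\mathrm{Var}\sum_{x\in S}f_x=\sum_xz_xf_x^2-\mathrm{tr}\big((PFP)^2\big)\le\sum_xz_xf_x^2 .$$

Taking $f=1_T-z(T)/k$ and using $|S|=k$ gives $\mathrm{Var}|S\cap T|\le z(T)z(T^c)/k$. Hence

$$E\big[|S\cap T|\,|S\setminus T|\big]=z(T)z(T^c)-\mathrm{Var}|S\cap T|\ge(1-1/k)\,z(T)z(T^c).$$

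By (5), $E\,\psi(1_S)\ge(1-1/k)\psi(z)$. □

**Theorem A1** *(Theorem 2).* For every fixed $\varepsilon>0$, it is NP-hard to distinguish $C_\alpha=\alpha-1$ from $C_\alpha\le\alpha-\frac32+\varepsilon$, with $2\alpha$ an integer.

**Proof.** We reduce from Label Cover. An instance is a biregular bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a map $f_{uv}:\Sigma\to\Sigma'$ on each edge $uv$. A labeling $\sigma$ satisfies the edge if $f_{uv}(\sigma(u))=\sigma(v)$. For every $\delta>0$ there are alphabets of constant size for which it is NP-hard to distinguish the following two cases [5, 15, 27]: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\delta$ of them.

Fix an integer $h\ge2$ with $3/(2h)\le\varepsilon$, write $[h]=\{1,\dots,h\}$, and put $\delta=1/(4h^9)$.

*The channel.* The secrets are the triples $x=(i,u,a)\in[h]\times U\times\Sigma$. The observables are the tuples $y=(v,u_1,\dots,u_h,\varphi)$, where $v\in U'$, the $u_i$ are neighbors of $v$ with repetitions allowed, and $\varphi:\Sigma'\to[h]$ is any map. On secret $x=(i,u,a)$, the output is uniform on

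$$B_x=\{y:\ u_i=u,\ \varphi(f_{uv}(a))=i\}.$$

Let $n=h|U|$ and $\alpha=(n+1)/2$. The construction has polynomial size.

Give $y$ the uniform distribution. By biregularity, $\Pr(B_x)=1/n$, so $d(x,x')=1-n\Pr(B_x\cap B_{x'})$. For a nonempty set $S$ of secrets, put $\lambda=|S|/n$ and $\kappa(y)=|\{x\in S:y\in B_x\}|$. Then $E\kappa=\lambda$ and

$$\psi(1_S)=\frac{|S|^2-nE\kappa^2}{2|S|}=\frac{(n-1)\lambda}2-\frac{\mathrm{Var}\,\kappa}{2\lambda}. \tag{A.1}$$

*Completeness.* If $\sigma$ satisfies all edges, take $S=\{(i,u,\sigma(u)):i\in[h],\,u\in U\}$. Each $y$ is covered exactly once, by the secret with $i=\varphi(\sigma(v))$ and $u=u_i$. So $|S|=n$ and $\psi(1_S)=(n-1)/2=\alpha-1$. Every nonempty set $S'$ satisfies $\psi(1_{S'})\le(|S'|-1)/2$, so Proposition 1 gives $C_\alpha=\alpha-1$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. We claim that for every nonempty $S$,

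$$\frac{\mathrm{Var}\,\kappa}{\lambda}\ge1-\frac{2+\lambda}h. \tag{A.2}$$

This is trivial for $\lambda\ge h$. For $\lambda\le1/h$ it follows from $E\kappa^2\ge E\kappa$. So assume $1/h<\lambda<h$.

Let $I_i(u)=\{a:(i,u,a)\in S\}$. Write $e=(v,u_1,\dots,u_h)$ and

$$Z=E[\kappa\mid e]=\frac1h\sum_i|I_i(u_i)|.$$

Then $\mathrm{Var}\,\kappa=E[(Z-\lambda)^2+\mathrm{Var}(\kappa\mid e)]$. We distinguish three kinds of $e$.

1. $Z>2h$. Then $(Z-\lambda)^2\ge Z^2/4\ge Z$.
2. $Z\le2h$, and the $h$ sets $f_{u_iv}(I_i(u_i))$ are pairwise disjoint. Given $e$, we can write $\kappa=\sum_{b\in\Sigma'}m_b1_{\varphi(b)=i_b}$, with nonnegative integers $m_b$ summing to $hZ$. The indicators are independent, so
$$\mathrm{Var}(\kappa\mid e)=\frac1h\Big(1-\frac1h\Big)\sum_bm_b^2\ge\Big(1-\frac1h\Big)Z.$$
3. $Z\le2h$, and the sets for some $i<j$ intersect. Then $I_i(u_i)$ and $I_j(u_j)$ have at most $2h^2$ elements each.

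To bound the probability of the third kind, fix $i<j$ and consider the following random labeling. Each $u\in U$ takes a uniform element of $I_i(u)$. Each $v\in U'$ picks a uniform neighbor $u'$ and a uniform $a'\in I_j(u')$, and takes the label $f_{u'v}(a')$. All choices are independent, and an empty set gives an arbitrary label.

For a uniform edge $uv$, the triple $(v,u,u')$ has the same law as $(v,u_i,u_j)$. When the two label sets have at most $2h^2$ elements and their images meet, the edge is satisfied with probability at least $1/(4h^4)$. That event therefore has probability at most $4h^4\delta$. Summing over pairs, the third kind has probability at most $2h^6\delta$, and contributes at most $4h^7\delta=h^{-2}$ to $EZ=\lambda$. Hence

$$\mathrm{Var}\,\kappa\ge(1-1/h)\lambda-h^{-2}\ge(1-2/h)\lambda,$$

which proves (A.2).

By (A.1) and (A.2), every nonempty $S$ satisfies

$$\psi(1_S)\le\frac{(n-1)\lambda}2-\frac12+\frac{2+\lambda}{2h}.$$

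The right side is affine and increasing in $\lambda$, and the random set of Proposition 1(1) has $E\lambda\le1$. So $C_\alpha\le\alpha-\frac32+\frac3{2h}$. □

**Proposition A1** *(The linear program of Theorem 4).* $Q(W|V)$ is the least $t$ for which there are nonnegative numbers $q_{vy}$, $s_{vy}(x)$ and $b_{vy}(x',x)$, with $x'\ne x$, satisfying the following constraints for all values of the free indices:

$$\sum_yq_{vy}=1,\qquad b_{vy}(x',x)\le s_{vy}(x')\le q_{vy},\qquad b_{vy}(x',x)+b_{vy}(x,x')\ge s_{vy}(x),$$

$$\sum_vV(v|x)\big(q_{vy}-s_{vy}(x)\big)\le W(y|x),$$

$$\sum_{v,y}V(v|x)\Big(s_{vy}(x)+\sum_{x'\ne x}b_{vy}(x',x)\Big)\le t. \tag{A.3}$$

**Proof.** Given an exact simulator, define the following probabilities, all conditional on $v$:

- $q_{vy}$, that the default is $y$;
- $s_{vy}(x)$, that the default is $y$ and $x\in L$;
- $b_{vy}(x',x)$, that the default is $y$, $x'\in L$, and $x$ does not occur before $x'$ in $L$.

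The left side of (A.3) is then $c(x)$, and the other constraints hold. So the value of the program is at most $Q(W|V)$.

Conversely, take a feasible solution and a prior $p$. Define a simulator as follows. On seeing $v$, draw $y$ with probability $q_{vy}$, and draw $\theta$ uniformly in $(0,q_{vy})$. List the secrets with $s_{vy}(x)\ge\theta$, in decreasing order of $w_x=p_xV(v|x)$. This simulator realizes the given $q$ and $s$, so it is exact.

We compare its $b$-terms with the given ones. Fix $v$, $y$ and a pair $x,x'$ with $s=s_{vy}(x)\ge s'=s_{vy}(x')$. Given $v$, the simulator picks $y$ and lists both secrets with probability $s'$. It picks $y$ and lists only $x$ with probability $s-s'$. So this pair contributes

$$\min(w_x,w_{x'})\,s'+w_{x'}(s-s')$$

to $\sum_xp_xc(x)$. Put $b=b_{vy}(x',x)$, which lies in $[0,s']$. The contribution of the same pair to the $p$-average of the left sides of (A.3) is

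$$w_xb+w_{x'}b_{vy}(x,x')\ \ge\ w_xb+w_{x'}(s-b)\ \ge\ \min(w_x,w_{x'})\,s'+w_{x'}(s-s').$$

Thus for every prior some exact simulator has $\sum_xp_xc(x)\le t$. Exact simulators form a polytope, so the minimax theorem gives one with $\max_xc(x)\le t$. □

**Proposition A2** *(Proposition 2).* The uniform prior maximizes $A^c$ for every $N$ and every channel if and only if $(c(k)-c(1))/k$ is nondecreasing.

**Proof.** Subtracting a constant from $c$ does not change $A^c$, so assume $c(1)=0$. Put $F(k)=c(1)+\dots+c(k)$, with $F(0)=0$.

The function $M_c$ is concave, being a minimum over orderings. It is linear on the simplex of priors with a given ordering. So $A^c$ is convex on each such simplex, and its maximum is attained at a vertex, which is a uniform prior $u_S$ on some set $S$.

Let $n=|S|$ and $k_T=|S\cap T|$. Since $M_c(w)=\int_0^\infty F(|\{x:w_x\ge t\}|)\,dt$, we have

$$nA^c(u_S)=F(n)-\sum_T\mu(T)F(k_T).$$

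For $x\notin S$, using $\sum_{T\ni x}\mu(T)=1$, this gives

$$\begin{aligned}n(n+1)\big[A^c(u_{S\cup\{x\}})-A^c(u_S)\big]={}&\sum_{T\ni x}\mu(T)\Big[n\big(c(n+1)-c(k_T+1)\big)-F(n)+F(k_T)\Big]\\&+\sum_{T\not\ni x}\mu(T)F(k_T).\end{aligned} \tag{A.4}$$

Suppose that $c(k)/k$ is nondecreasing, and put $a=c(n+1)/(n+1)$. Then $c(j)\le aj$ for $j\le n+1$. Hence, for $0\le k\le n$,

$$n\big(c(n+1)-c(k+1)\big)\ge an(n-k)\ge F(n)-F(k).$$

So (A.4) is nonnegative, and $S=\mathcal X$ is optimal.

Conversely, suppose that $nc(n+1)<(n+1)c(n)$ for some $n$, necessarily at least 2. Let $\mathcal X=S\cup\{x\}$ with $|S|=n$. Take as observables the $2n$ sets $\{x'\}$ and $\mathcal X\setminus\{x'\}$, for $x'\in S$. Every secret belongs to exactly $n$ of them. Let the channel output one of those uniformly at random. Then $\mu$ gives mass $1/n$ to each of the $2n$ sets, and (A.4) equals $nc(n+1)-(n+1)c(n)<0$. So the uniform prior is not optimal.

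Finally, $(k^\rho-1)/k$ is increasing for $\rho\ge1$. For $0<\rho<1$ it is positive at $k=2$ and tends to $0$. □
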